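\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cZ}{\mathcal{Z}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cJ}{\mathcal{J}}
\newcommand{\bff}{\mathbf{f}}
\title{Can an activation function replace depth\\ in nonparametric regression?}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Up to logarithmic factors, deep networks estimate $\beta$-smooth radial functions of $d$ variables at the rate $n^{-2\beta/(2\beta+1)}$. We show that shallow least squares networks of polynomial amplitude cannot improve on the unstructured rate $n^{-2\beta/(2\beta+d)}$ without overfitting. This holds for every activation function, every width and every monotone penalty that is a sum over neurons, and the exponent is sharp. We also show that large weights together with a sup-norm constraint reverse the conclusion. With one fixed activation and prescribed sets of hidden weights, shallow least squares then attains the entropy rate on every compact class.

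\vskip.2cm\noindent{\bf Keywords}: neural networks, depth separation, ridge functions, nonparametric regression
\end{abstract}

\section{Introduction}
The main statistical argument for deep networks is that they exploit compositional structure. If the regression function is a composition of simple functions, least squares over deep networks converges at a rate that does not depend on the input dimension \cite{KL}, \cite{NL}, \cite{SH}. A basic example is $g(\sum_ix_i^2)$ with an unknown $\beta$-smooth link $g$, for which the rate is $n^{-2\beta/(2\beta+1)}$ up to logarithms \cite{CLZ}. Without such structure depth is not needed. Beknazaryan \cite{B} designed activation functions with which shallow networks represent polynomials exactly and nearly attain the univariate minimax rate. Yang and Zhou \cite{YZ1}, \cite{YZ2} nearly attained the rate $n^{-2\beta/(2\beta+d)}$ on multivariate H\"older classes. This raises the question whether a well designed activation can also replace depth in compositional models.

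Most separations between shallow and deep networks concern approximation, see for example \cite{EP} and \cite{ES}. Radial functions require about $\varepsilon^{-(d-1)/\beta}$ ridge functions for accuracy $\varepsilon$ \cite{CLZ}, \cite{KLM}, and this width suffices for a suitable activation \cite{MP}. Chui, Lin and Zhou \cite{CLZ} infer from the width bound that shallow estimators should have a large variance. But width alone does not determine the risk of a regularized estimator. A risk lower bound for wavelet estimators is given in \cite{SH}. The closest result for networks is due to Parkinson et al.\ \cite{POW}, who show that norm-controlled shallow ReLU networks can need exponentially many samples in $d$ to reach constant accuracy. We know of no earlier lower bound on the rate in $n$ that allows both the activation and the penalty to be chosen freely.

Our first result (Theorem \ref{main}) is such a bound. Put
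$$\varepsilon_n^2:=n^{-\frac{2\beta}{2\beta+d}}(\log n)^{-3d-18}.$$
Take any activation, any width, and any penalty that is a sum over neurons and is monotone in the size of the output weights. Assume that the sup-norms of the neurons add up to at most a power of $n$. Then, for some radial regression function, with high probability every network on the regularization path either has prediction error at least $\varepsilon_n^2$, or has training error smaller than that of the true function by at least $\varepsilon_n^2$. The dimension in this rate is $d$, and not the $d-1$ suggested by approximation theory. For Lipschitz activations we sharpen the second alternative (Theorem \ref{lip}). A penalized least squares estimator with prediction error below $\varepsilon_n^2$ must have squared in-sample error at least $\varepsilon_n^2$ and uniform error at least $(\log n)^{-9}$.

The reason is that neurons pointing in different directions cannot be made to agree on the link function. We cut networks approximating different radial functions into angular sectors and recombine the sectors. The new networks have no larger width or penalty, and they are numerous enough to fit $d$-dimensional noise.

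We also show (Theorem \ref{univ}) that two features of \cite{B}, exact polynomial identities with very large weights and a sup-norm constraint on the network, can together enforce this agreement. With them, one piecewise polynomial activation gives shallow least squares the entropy rate on every compact class, including the compositional ones.

Several ingredients are borrowed. The angular localization of the spectrum of ridge functions underlies \cite{ES}. Lower bounds for least squares through the complexity of the model go back to \cite{BM}, see also \cite{C}. We treat the whole regularization path as in \cite{POW}. Section 3 combines a finite-difference form of Stein's degrees of freedom with a subset-sum argument similar to that of \cite{EiS}. Activations that store a list of polynomials appear in \cite{MP} and \cite{B}.

\section{Arbitrary activation functions}
Fix $d\geq2$, $\beta,K>0$ and $A\geq1$. Positive constants $c,C$ depend only on these numbers, and in Sections 2 and 3 the sample size $n$ is sufficiently large in terms of them. We observe
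$$Y_i=f_0(X_i)+\epsilon_i,\qquad i=1,\dots,n,$$
where the $X_i$ are uniform on $\Omega=[0,1]^d$, the $\epsilon_i$ are standard normal, and all these variables are independent. The norms $\|\cdot\|_2$ and $\|\cdot\|_\infty$ refer to $\Omega$. We write $\langle f,g\rangle_n=n^{-1}\sum_if(X_i)g(X_i)$ and $\|f\|_n^2=\langle f,f\rangle_n$, and likewise for vectors in $\R^n$. Let $x_0$ be the centre of $\Omega$. Denote by $\mathcal R^\beta(K)$ the class of functions $g(|x-x_0|^2)$ with $g$ in the $\beta$-H\"older ball of radius $K$ on $[0,d]$.

Let $\sigma:\R\to\R$ be Borel and locally bounded. A network $g$ is a finite, possibly empty, list of neurons $g_j(x)=u_j\sigma(v_j+w_j\cdot x)$. We also write $g$ for their sum. The \emph{direction} of $g_j$ is $\theta_j=w_j/|w_j|$, or any unit vector if $w_j=0$. The \emph{amplitude} and the \emph{penalty} of $g$ are
$$|g|_*:=\sum_j\|g_j\|_\infty,\qquad \Phi(g):=\sum_j\phi(u_j,w_j,v_j),$$
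where $\phi:\R^{d+2}\to[0,\infty]$ is any function with
\begin{equation}\label{mon}
\phi(tu,w,v)\leq\phi(u,w,v)\quad\text{for }|t|\leq1.
\end{equation}
This includes weight decay, path norms and $\ell_q$ penalties. Since $\phi$ may be infinite, it also includes bounds on individual weights and restrictions of $(w_j,v_j)$ to an arbitrary set. For $P\in\mathbb N\cup\{\infty\}$ let $\cN$ be the set of networks of width at most $P$ with $|g|_*\leq n^A$ and $\Phi(g)<\infty$. The triple $(\sigma,\phi,P)$ may depend on $n$.

We call $\hat f\in\cN$ a \emph{least squares network} if $\|Y-\hat f\|_n\leq\|Y-g\|_n$ for all $g\in\cN$ with $\Phi(g)\leq\Phi(\hat f)$. Minimizers of $\|Y-g\|_n^2+\lambda\Phi(g)$, and minimizers of $\|Y-g\|_n^2$ subject to $\Phi(g)\leq M$, have this property however $\lambda\geq0$ or $M$ is selected. We measure the fit by the \emph{gain}
$$G_y(g):=\|y\|_n^2-\|y-g\|_n^2=2\langle y,g\rangle_n-\|g\|_n^2.$$

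For the rest of this section we move the origin to $x_0$ and denote by $B_t$ the ball of radius $t$ around it. Let $H$ be a homogeneous polynomial of degree $2m\geq2$ with $|H|\leq1$ on the unit sphere. Let $T_H$ be the Fourier multiplier on $L^2(\R^d)$ with symbol $H(\omega/|\omega|)$. Functions on $\Omega$ are extended by zero before $T_H$ is applied. The first lemma says that, modulo polynomials, $T_H$ acts on a shallow network by rescaling its output weights.

\begin{lemma}\label{mult}
There is an absolute constant $C_0\geq1$ with the following property. For every network $g$ there is a polynomial $p$ of degree at most $C_0m$ such that $\|p\|_{L^2(B_{1/8})}\leq2|g|_*$ and
$$\Big\|\sum_jH(\theta_j)g_j-T_Hg-p\Big\|_{L^2(B_{1/8})}\leq2^{-m}|g|_*.$$
\end{lemma}
\begin{proof}
As $g_j$ is a function of $\theta_j\cdot x$, we have $H(\partial)g_j=H(\theta_j)\Delta^mg_j$ in the sense of distributions. Comparing symbols gives $\Delta^mT_Hg=H(\partial)g$. Hence $U:=\sum_jH(\theta_j)g_j-T_Hg$ satisfies $\Delta^mU=0$ in the open ball $B_{1/2}$, and $\|U\|_{L^2(B_{1/2})}\leq2|g|_*$. By elliptic regularity and Almansi's theorem \cite{ACL}, $U=\sum_{i<m}|x|^{2i}h_i$ in this ball, with harmonic $h_i$.

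Expand $U(t\theta)$ in orthonormal spherical harmonics. The coefficient of a harmonic of degree $l$ is then $t^lq(t)$, where $q$ is an even polynomial of degree less than $2m$. Expanding $q$ in the Legendre polynomials of $[1/4,1/2]$ gives $\int_0^{1/8}q^2\leq C_1^m\int_{1/4}^{1/2}q^2$ with an absolute $C_1$. Therefore
$$\int_0^{1/8}t^{2l+d-1}q(t)^2dt\leq4^{-l}C_1^m\int_0^{1/2}t^{2l+d-1}q(t)^2dt.$$
For a large $C_0$ the factor $4^{-l}C_1^m$ is at most $4^{-m-1}$ when $l>(C_0-2)m$. Let $p$ be the sum of the terms with $l\leq(C_0-2)m$. It is a polynomial of degree at most $C_0m$, and both bounds follow from Parseval's identity.
\end{proof}

We now construct the regression functions. With a small constant $\kappa>0$, denote
$$L:=\log n,\quad N:=\big\lceil(nL^{2d+18})^{\frac1{2\beta+d}}\big\rceil,\quad a:=\kappa N^{-\beta},\quad\delta:=aL^{-d/2},\quad\gamma:=\frac{\min\{1,\beta\}}{6\beta+3d}.$$
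For large $n$,
\begin{equation}\label{par}
N^d/n\asymp L^{2d+18}a^2,\qquad\varepsilon_n\leq\delta,\qquad N^d\leq n^{1-4\gamma},\qquad\min\{N,n\delta^2\}\geq n^{3\gamma}.
\end{equation}
Let $r:=1/(16\sqrt d)$ and $Q:=[-r,r]^d$, so that $2Q\subset\overline B_{1/8}$.

\begin{lemma}\label{targets}
There is a set $\cZ\subset\mathcal R^\beta(K)$ of $2^N$ functions with pairwise $L^2$-distances at least $ca$. Each $f\in\cZ$ satisfies $\|f\|_\infty\leq a$ and $\|\partial^\alpha f\|_\infty\leq C_\alpha N^{|\alpha|}$ for all $\alpha$, and $f=\Delta^Nu$ for a smooth $u$ supported in $Q$.
\end{lemma}
\begin{proof}
Fix a nonzero $\psi\in C_c^\infty(0,1)$ with $|\psi|\leq1$ and let
$$f_z(x):=a\sum_{k=2N}^{4N-1}z_k\psi(4N|x|^2/r^2-k),\qquad z\in[-1,1]^{2N}.$$
The summands have disjoint supports. Thus $f_z\in\mathcal R^\beta(K)$ for small $\kappa$, the sup-norm bounds hold, and $\|f_z-f_{z'}\|_2\geq ca|z-z'|/\sqrt N$.

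The conditions $\int f_z|x|^{2i}dx=0$, $0\leq i<N$, hold on some $N$-dimensional subspace of $\R^{2N}$. By Vaaler's theorem \cite{V}, every $N$-dimensional central section of $[-1,1]^{2N}$ has volume at least $2^N$. An $N$-dimensional ball of radius $\sqrt N/5$ has volume at most $(2\pi e/25)^{N/2}<1$. Hence the section contains $2^N$ points at mutual distances at least $\sqrt N/5$. They define $\cZ$.

A radial function supported in $\overline B_r$ with zero integral has a radial Newtonian potential supported in $\overline B_r$. Integration by parts shows that passing to the potential loses only the last of the moment conditions. Doing this $N$ times gives $u$.
\end{proof}

The next two lemmas are of a standard type. For $I\subset\{1,\dots,n\}$ put $\|s\|_I^2:=n^{-1}\sum_{i\in I}\mathbf 1_Q(X_i)s(X_i)^2$.

\begin{lemma}\label{samp}
Fix constants $C_\alpha$. With probability at least $1-\exp(-n^{2\gamma})$ we have $\|s\|_{L^2(Q)}\leq2\|s\|_I+3/n$ for all $I$ with $|I|\geq n-2n^{2\gamma}$ and all smooth $s$ such that
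\begin{equation}\label{der}
\sup_Q|\partial^\alpha s|\leq C_\alpha n^{A+2}N^{|\alpha|}\quad\text{for all }\alpha.
\end{equation}
\end{lemma}
\begin{proof}
Divide $Q$ into congruent cubes of volume $\asymp n^{3\gamma-1}$. By \eqref{par} their side is at most $Cn^{-\gamma/d}/N$. So on each of them $s$ is within $1/n$ of its Taylor polynomial of the fixed degree $k=\lceil(A+4)d/\gamma\rceil$.

On each cube take an $L^2$-orthonormal basis of the polynomials of degree at most $k$, extended by zero. The product of two basis functions has sup-norm and second moment at most $Cn^{1-3\gamma}$. By Bernstein's inequality, with probability at least $1-Cn\exp(-cn^{3\gamma})$ all the empirical Gram matrices have eigenvalues at least $1/2$. Deleting $2n^{2\gamma}$ points changes their entries by $O(n^{-\gamma})$. Thus $\|q\|_{L^2(Q)}\leq2\|q\|_I$ for all piecewise polynomials $q$ of degree at most $k$ on this partition, and the claim follows.
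\end{proof}

\begin{lemma}\label{sud}
Let the pairwise $\|\cdot\|_n$-distances in a finite set $\cH\subset\R^n$ lie in $[\eta,2^k\eta]$. Then there are $\rho\in\{\eta,2\eta,\dots,2^k\eta\}$ and $h_0\in\cH$ with
$$\E\max_{h\in\cH,\ \|h-h_0\|_n\leq2\rho}\langle\epsilon,h-h_0\rangle_n\geq c\rho\sqrt{\frac{\log|\cH|}{(k+1)n}}.$$
\end{lemma}
\begin{proof}
Let $\cH_0=\cH$ and let $\cH_{i+1}$ be a maximal $2^{i+1}\eta$-separated subset of $\cH_i$. As $|\cH_{k+1}|=1$, some $i\leq k$ has $|\cH_i|/|\cH_{i+1}|\geq|\cH|^{1/(k+1)}$. With $\rho=2^i\eta$, some ball of radius $2\rho$ centred in $\cH_{i+1}$ contains that many points of $\cH_i$. These points are $\rho$-separated, so Sudakov's minoration \cite{BLM} gives the bound.
\end{proof}

We come to the main step: a penalty budget that suffices to approximate many functions of $\cZ$ also suffices to fit the noise.

\begin{lemma}\label{cross}
Let $M<\infty$ and let $\cZ'\subset\cZ$ have at least $2^{N/2}$ elements. Suppose that for each $f\in\cZ'$ there is $g_f\in\cN$ with $\Phi(g_f)\leq M$ and $\|g_f-f\|_2\leq\delta$. Then, for each $f_0\in\cZ$, with probability at least $1-\exp(-cn^{2\gamma})$ there is $g\in\cN$ with $\Phi(g)\leq M$ and $G_Y(g)\geq ca^2L^9$.
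\end{lemma}
\begin{proof}
\emph{Step 1: sectors.} Put $m=\lfloor N/C_0\rfloor$ and $\vartheta=(A+3)L/m$. Let $\mathrm{Ch}_m$ be the Chebyshev polynomial of degree $m$. For unit vectors $e,\theta$ define
$$H_e(\theta):=\frac{\mathrm{Ch}_m(\vartheta^2+(\theta\cdot e)^2)}{\mathrm{Ch}_m(\vartheta^2+1)},\qquad\Sigma_e:=\{\theta:(\theta\cdot e)^2>1-\vartheta^2\}.$$
Being even, $H_e$ agrees on the sphere with a homogeneous polynomial of degree $2m$. We have $|H_e|\leq1=H_e(e)$, and outside $\Sigma_e$ we have $|H_e|\leq2\exp(-m\vartheta)=2n^{-A-3}$. By Bernstein's inequality on great circles, $H_e\geq1/2$ within angle $1/(4m)$ of $e$.

Choose $J\asymp\vartheta^{1-d}$ vectors $e$ with disjoint sets $\Sigma_e$, where $J$ is a multiple of $24$. Then $J\asymp(N/L)^{d-1}$ and $J\leq n$. Write $T_e=T_{H_e}$, and let $T_e'$ be the multiplier with symbol $(H_e\mathbf 1_{\Sigma_e})(\omega/|\omega|)$. The operators $T_e'$ have orthogonal ranges, and in $L^2(\R^d)$
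\begin{equation}\label{orth}
\|T_e-T_e'\|\leq2n^{-A-3},\qquad\sum_e\|T_e'u\|^2\leq\|u\|^2.
\end{equation}

\emph{Step 2: recombination.} Let $g_{f,e}$ consist of the neurons of $g_f$ with $\theta_j\in\Sigma_e$, each multiplied by $H_e(\theta_j)$. Define the load of a network by
$$\ell(g):=\mathrm{width}(g)/P+|g|_*/n^A+\Phi(g)/M,$$
with $0/0=0$. It is additive over neurons, and by \eqref{mon} it does not increase when neurons are multiplied by numbers from $[-1,1]$. So $\sum_e\ell(g_{f,e})\leq3$. Let $\cJ$ consist of the $J/24$ vectors $e$ for which the average of $\ell(g_{f,e})$ over $f\in\cZ'$ is smallest. Draw $\bff=(f_e)_{e\in\cJ}$ with independent coordinates uniform on $\cZ'$, and put
$$h_\bff:=\sum_{e\in\cJ}g_{f_e,e},\qquad F_\bff:=\sum_{e\in\cJ}T_ef_e.$$
Then $\E_\bff\,\ell(h_\bff)\leq1/8$.

Let $p_\bff$ be the sum over $e\in\cJ$ of the polynomials given by Lemma \ref{mult} for $g_{f_e}$ and $H_e$. Its degree is at most $N$. Define $s_\bff:=F_\bff+p_\bff$ and $\xi_\bff:=h_\bff-s_\bff$. By Lemma \ref{mult}, the bound on $H_e$ outside $\Sigma_e$, and \eqref{orth}, the function $\xi_\bff$ is within $1/n$ of $\sum_{e\in\cJ}T_e'(g_{f_e}-f_e)$ in $L^2(B_{1/8})$. The terms of this sum are orthogonal in $L^2(\R^d)$ and all $f_e$ have the same law. By \eqref{orth} its expected squared norm is therefore at most $\delta^2$. Hence
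\begin{equation}\label{rem}
\E_\bff\|\xi_\bff\|_{L^2(Q)}^2\leq2\delta^2.
\end{equation}

\emph{Step 3: separation in $L^2$.} If $f=\Delta^Nu$ as in Lemma \ref{targets}, then $T_ef=H_e(\partial)\Delta^{N-m}u$. Thus $F_\bff$ is supported in $Q$ and is orthogonal to all polynomials of degree less than $2N$. For distinct $f,f'\in\cZ$ the Fourier transform of $f-f'$ is radial, so $\|T_e'(f-f')\|^2\geq cm^{1-d}a^2$. If $\bff$ and $\bff'$ differ in at least half of their coordinates, we obtain
\begin{equation}\label{sep}
\|s_\bff-s_{\bff'}\|_{L^2(Q)}\geq\|F_\bff-F_{\bff'}\|_2\geq ca\sqrt{Jm^{1-d}}-1/n\geq c\sqrt L\,\delta.
\end{equation}
Moreover, all $s_\bff$ satisfy \eqref{der}. For $F_\bff$ this follows from the Sobolev bound $\|\partial^\alpha T_ef\|_\infty\leq C_\alpha N^{|\alpha|+d}$. For $p_\bff$, the Nikolskii and Bernstein inequalities give $\sup_Q|\partial^\alpha p_\bff|\leq C_\alpha N^{|\alpha|+d}\|p_\bff\|_{L^2(2Q)}$, and the last norm is at most $2n^{A+1}$.

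\emph{Step 4: separation on the sample.} Put $\mu:=\mathbf 1_Q\,\E_\bff\xi_\bff^2/(2\delta^2)$ and $I:=\{i:\mu(X_i)\leq n^{1-2\gamma}\}$. By \eqref{rem}, $\int\mu\leq1$. By the Markov and Bernstein inequalities, with probability at least $1-\exp(-cn^{2\gamma})$ we have $|I|\geq n-2n^{2\gamma}$ and $n^{-1}\sum_{i\in I}\mu(X_i)\leq2$, and the conclusion of Lemma \ref{samp} holds for all $s_\bff-s_{\bff'}$. Fix such a design.

Then $\E_\bff\|\xi_\bff\|_I^2\leq4\delta^2$. So at least half of all $\bff$ satisfy both $\ell(h_\bff)\leq1/2$ and $\|\xi_\bff\|_I\leq4\delta$. The probability that $\bff$ agrees with a given $\bff'$ in at least half of the coordinates is at most $2^{|\cJ|}2^{-N|\cJ|/4}$. We can therefore choose greedily $\exp(cNJ)$ such tuples, any two of which differ in at least half of the coordinates. By Lemma \ref{samp} and \eqref{sep}, their networks satisfy
$$\|h_\bff-h_{\bff'}\|_n\geq\|s_\bff-s_{\bff'}\|_I-8\delta\geq\delta.$$

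\emph{Step 5: fitting the noise.} These networks form a set $\cH$ of diameter at most $n^A$ with $\log|\cH|\geq cN^dL^{1-d}$. Apply Lemma \ref{sud} with $\eta=\delta$ and $k\leq CL$. Consider the networks $g=(\delta/\rho)(h-h_0)$ with $h\in\cH$ and $\|h-h_0\|_n\leq2\rho$. They have $\|g\|_n\leq2\delta$ and $\ell(g)\leq1$, so $g\in\cN$ and $\Phi(g)\leq M$. By \eqref{par},
$$\E_\epsilon\max_g\langle\epsilon,g\rangle_n\geq c\delta\sqrt{N^d/(nL^d)}\geq ca^2L^9.$$
By Gaussian concentration the maximum exceeds half of its mean with probability at least $1-\exp(-cN^d/L^d)$. Since $G_Y(g)\geq2\langle\epsilon,g\rangle_n-4a\delta-4\delta^2$, the lemma follows.
\end{proof}

\begin{theorem}\label{main}
Let $f_0$ be drawn uniformly from $\cZ\subset\mathcal R^\beta(K)$, independently of the design and the noise. For $n\geq n_0(d,\beta,K,A)$ and any $(\sigma,\phi,P)$, with probability at least $1-\exp(-n^\gamma)$ every least squares network $\hat f$ satisfies
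$$\|\hat f-f_0\|_2^2\geq\varepsilon_n^2\qquad\text{or}\qquad\|Y-\hat f\|_n^2\leq\|Y-f_0\|_n^2-\varepsilon_n^2.$$
On the same event, $\|\hat f-f_0\|_2<\varepsilon_n$ implies $G_Y(\hat f)\geq ca^2L^9$.
\end{theorem}
\begin{proof}
For $f\in\cZ$ let $\Lambda(f)$ be the set of finite $M$ for which some $g\in\cN$ has $\Phi(g)\leq M$ and $\|g-f\|_2\leq\delta$. These sets are upper half-lines or empty, so they are ordered by inclusion. Let $\cZ'$ consist of $\lceil2^{N/2}\rceil$ functions with the largest sets, and let $\Lambda$ be the intersection of their sets. With probability at least $1-2^{1-N/2}$ we have $f_0\notin\cZ'$, and then $\Lambda(f_0)\subset\Lambda$.

Lemma \ref{cross} applies to each $M\in\Lambda$, and its conclusion for one $M$ implies it for all larger $M$. Letting $M$ decrease within $\Lambda$, we see that with probability at least $1-\exp(-cn^{2\gamma})$ it holds for all $M\in\Lambda$ simultaneously.

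On these events let $\hat f$ be a least squares network with $\|\hat f-f_0\|_2<\varepsilon_n\leq\delta$. Then $\Phi(\hat f)\in\Lambda$, so $G_Y(\hat f)\geq ca^2L^9$. On the other hand, $G_Y(f_0)=\|f_0\|_n^2+2\langle\epsilon,f_0\rangle_n\leq2a^2$ with probability at least $1-\exp(-na^2/8)$. Thus $G_Y(\hat f)-G_Y(f_0)\geq a^2\geq\varepsilon_n^2$. By \eqref{par} the exceptional probabilities add up to at most $\exp(-n^\gamma)$.
\end{proof}

By averaging, the same conclusion holds for some fixed $f_0\in\mathcal R^\beta(K)$. Since $\cZ$ does not depend on $(\sigma,\phi,P)$, a union bound also covers any data-driven choice among $\exp(n^\gamma/2)$ prescribed triples.

The exponent of $n$ is sharp. Take $\sigma=\cos$ and $P=n$. Let $\phi=0$ when $v\in\{0,\pi/2\}$, $w\in\pi\mathbb Z^d$ and $|w|_\infty\leq n^{1/(2\beta+d)}$, and let $\phi=\infty$ otherwise. This gives a trigonometric series estimator. By Jackson's theorem and the usual bound for least squares within a linear space, both $\|\hat f-f_0\|_n^2$ and $|G_Y(\hat f)-G_Y(f_0)|$ are $O_P(n^{-2\beta/(2\beta+d)})$. The same holds for $\|\hat f-f_0\|_2^2$ by Lemma \ref{samp}, applied on $\Omega$ to the difference between $\hat f$ and the Jackson approximant.

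\section{Lipschitz activation functions}
We now turn the statement about the training error into a statement about the estimation error. Assume that $P,R\leq n^A$, that $\phi=\infty$ outside $[-R,R]^{d+2}$, and that on $[-(d+1)R,(d+1)R]$ both $|\sigma|$ and the Lipschitz constant of $\sigma$ are at most $n^A$. For a suitable $A$ this covers ReLU and its powers, $\tanh$, GELU and both activations of \cite{B}, with polynomially bounded weights. The amplitude is now automatically at most $n^{3A}$. So we let $\cN$ be the set of all networks of width at most $P$ and finite penalty, and use Section 2 with $3A$ in place of $A$. Let $\hat f$ be a measurable minimizer of
\begin{equation}\label{pen}
\|Y-g\|_n^2+\Phi(g),\qquad g\in\cN.
\end{equation}

\begin{lemma}\label{df}
Let $\|f_0\|_\infty\leq a$. With probability at least $1-C/L$ the following hold.
\begin{enumerate}
\item[(i)] $G_Y(\hat f)\leq a^2+CL^8\|\hat f\|_n^2$.
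\item[(ii)] If $\|\hat f\|_2\leq2a$ and $\|\hat f\|_\infty\leq2L^{-9}$, then $G_Y(\hat f)\leq CL^8a^2$.
\end{enumerate}
\end{lemma}
\begin{proof}
In Steps 1--3 we condition on the design. Comparison with the empty network gives $\Phi(\hat f)\leq G_Y(\hat f)$. Outside an event of probability $e^{-cn}$ we have $\|\epsilon\|_n\leq2$ and hence $G_Y(\hat f)\leq9$. Consider the $O(L)$ levels $M=2^ia^2\leq9$, $i\geq0$, and the events $\mathcal E_M=\{M\leq G_Y(\hat f)<2M\}$. Call $M$ \emph{relevant} if $\mathcal E_M$ has conditional probability at least $1/n$. Both claims are trivial when $G_Y(\hat f)<a^2$, and the irrelevant levels have total probability $O(L/n)$. So it suffices to argue on $\mathcal E_M$ for relevant $M$.

\emph{Step 1: sensitivity to additional noise.} Define the convex functions
$$V(y):=\sup_{\Phi(g)\leq4M}\big(G_y(g)-\Phi(g)\big),\qquad W(y):=\sup_{\Phi(g)\leq4M}G_y(g),$$
with suprema over $g\in\cN$. Then $0\leq V\leq W\leq V+4M$. By \eqref{mon} the feasible set is closed under multiplication by $t\in[0,1]$. This gives $W(ty)\leq t^2W(y)$ for $t\geq1$. It also gives $W(y+z)\leq W(y)/(1-t)+\|z\|_n^2/t$ for $0<t<1$, because $2\langle z,g\rangle_n\leq t\|g\|_n^2+\|z\|_n^2/t$. Optimizing over $t$ shows that $\sqrt W$ is $1$-Lipschitz for $\|\cdot\|_n$.

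On $\mathcal E_M$ we have $V(Y)=G_Y(\hat f)-\Phi(\hat f)$, so $W(Y)\leq6M$. As $M$ is relevant and $M\geq a^2\geq L/n$, Gaussian concentration yields $\E W(Y)\leq CM$. Consequently
\begin{equation}\label{W}
\E W(\epsilon)\leq CM,\qquad\nu(t):=\E V(f_0+t\epsilon)\leq Ct^2M\quad(t\geq1).
\end{equation}
Since $\nu$ is convex and nonnegative, $\nu(\sqrt{1+s^2})-\nu(1)\leq Cs^2M$ for all $s>0$. For an independent copy $\epsilon'$ of $\epsilon$ put
$$D_\rho:=\rho^{-2}\big(\E_{\epsilon'}V(Y+\rho M^{-1/2}\epsilon')-V(Y)\big).$$
Then $D_\rho\geq0$ by Jensen's inequality, and $\E D_\rho\leq C$. Let $\eta=n^{-A-1}$. By Markov's inequality, with probability at least $1-C/L$ we have $D_\rho\leq L^3$ for all relevant $M$ and all $\rho=2^i\eta\leq2n^{3A}$, $i\geq0$.

\emph{Step 2: few neurons are essential.} Let $g_j$ be the neurons of $\hat f$ and write $g_I=\sum_{j\in I}g_j$. Take a maximal index set $S$ for which the sums $g_I$, $I\subset S$, are at mutual $\|\cdot\|_n$-distances at least $\eta$, and put $k=|S|$. We claim that on $\mathcal E_M$
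\begin{equation}\label{k}
k\leq CnML^7.
\end{equation}
We may assume $k\geq2$. Let $u=g_I-g_{I'}$, where $I,I'\subset S$ have $\lfloor k/2\rfloor$ elements each. Duplicating the neurons in $I\setminus I'$ and deleting those in $I'\setminus I$ realizes $\hat f+u$ without changing the width. The opposite exchange realizes $\hat f-u$. The two penalties add up to $2\Phi(\hat f)\leq4M$. The two values of $G_Y-\Phi$ add up to $2V(Y)-2\|u\|_n^2$, and neither exceeds $V(Y)$. So each is at least $V(Y)-2\|u\|_n^2$. Hence, for all such $u$ and all $s>0$,
$$V(Y+s\epsilon')\geq V(Y)+2s\langle\epsilon',\hat f+u\rangle_n-2\|u\|_n^2.$$
Apply Lemma \ref{sud} to the $\binom{k}{\lfloor k/2\rfloor}\geq e^{ck}$ sums $g_I$, and take $s=\rho M^{-1/2}$ for the resulting $\rho$. We get $L^3\geq D_\rho\geq c\sqrt{k/(nML)}-8$, which proves \eqref{k}.

\emph{Step 3: proof of (i).} By maximality, each $g_j$ with $j\notin S$ is within $\eta$ of some $g_I-g_{I'}$ with $I,I'\subset S$. So $\hat f$ is within $P\eta\leq1/n$, in $\|\cdot\|_n$, of a combination of $k$ neurons with integer coefficients bounded by $P$. Round the weights of these neurons to a grid of mesh $n^{-4A-2}$. Then $\hat f$ is within $2/n$ of an element of a deterministic set $\mathcal D_k$ with $|\mathcal D_k|\leq n^{Ck}$. By a union bound, with probability at least $1-1/n$ we have $\langle\epsilon,g\rangle_n\leq C\sqrt{kL/n}\,\|g\|_n$ for all $k$ and all $g\in\mathcal D_k$. With \eqref{k} this gives
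$$M\leq G_Y(\hat f)\leq2a\|\hat f\|_n+CL^4\sqrt M\,(\|\hat f\|_n+2/n)+C/n.$$
Since $M\geq a^2\geq n^{3\gamma-1}$, we conclude that $M\leq CL^8\|\hat f\|_n^2$. This proves (i).

\emph{Step 4: proof of (ii).} Let $b=2L^{-9}$, and let $\mathcal G$ be the set of $g\in\cN$ with $\Phi(g)\leq4M$, $\|g\|_2\leq2a$ and $\|g\|_\infty\leq b$. With independent random signs $\varsigma_i$ put
$$\zeta:=\sup_{g\in\mathcal G}\|g\|_n^2,\qquad\zeta':=\E_\varsigma\sup_{g\in\mathcal G}\langle\varsigma,g^2\rangle_n.$$
Symmetrization gives $\E\zeta\leq4a^2+2\E\zeta'$. Both $n\zeta$ and $n\zeta'$ are self-bounding functions of the design, so their variances do not exceed their means (\cite{BLM}, Section 3.3). By Chebyshev's inequality, with probability at least $1-CL/(na^2)$ we have $\zeta\leq\frac32\E\zeta+a^2$ and $\zeta'\geq\frac12\E\zeta'-a^2$ at every level $M$. Then $\zeta\leq C(a^2+\zeta')$.

By the contraction principle and the comparison of Rademacher with Gaussian averages,
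$$\zeta'\leq Cb\,\E_\epsilon\sup_{g\in\mathcal G}\langle\epsilon,g\rangle_n\leq Cb\,(\E_\epsilon W(\epsilon)+\zeta).$$
For relevant $M$, \eqref{W} now gives $\zeta\leq C(a^2+bM)$. Under the assumptions of (ii) we have $\hat f\in\mathcal G$ on $\mathcal E_M$. Step 3 then yields $M\leq CL^8\zeta\leq CL^8a^2+CM/L$, and (ii) follows.
\end{proof}

\begin{theorem}\label{lip}
For $n\geq n_0(d,\beta,K,A)$ and any estimator \eqref{pen} there is $f_0\in\mathcal R^\beta(K)$ such that, with probability at least $1-C/\log n$, either $\|\hat f-f_0\|_2^2\geq\varepsilon_n^2$, or both
$$\|\hat f-f_0\|_n^2\geq\varepsilon_n^2\qquad\text{and}\qquad\|\hat f-f_0\|_\infty\geq(\log n)^{-9}.$$
In particular,
$$\sup_{f_0\in\mathcal R^\beta(K)}\E_{f_0}\big[\|\hat f-f_0\|_2^2+\|\hat f-f_0\|_n^2\big]\geq\tfrac12\,n^{-\frac{2\beta}{2\beta+d}}(\log n)^{-3d-18}.$$
\end{theorem}
\begin{proof}
Draw $f_0$ uniformly from $\cZ$ and suppose that the events of Theorem \ref{main} and Lemma \ref{df} occur. If $\|\hat f-f_0\|_2<\varepsilon_n$, then $G_Y(\hat f)\geq ca^2L^9$ and $\|\hat f\|_2\leq2a$. Part (i) gives $\|\hat f\|_n\geq c\sqrt L\,a\geq2a$, and part (ii) gives $\|\hat f\|_\infty>2L^{-9}$. As $\|f_0\|_\infty\leq a$ and $\varepsilon_n\leq a\leq L^{-9}$, the second alternative holds. Averaging over $\cZ$ gives a fixed $f_0$.
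\end{proof}

Thus, if such an estimator converges uniformly over $\mathcal R^\beta(K)$ in the sup-norm at any polynomial rate, its worst-case prediction risk is at least $\varepsilon_n^2/2$. Theorems \ref{main} and \ref{lip} concern global minimizers whose output is not truncated afterwards. They do not exclude an estimator that predicts well while fitting the noise with narrow spikes.

\section{Uniformly bounded networks with large weights}
The estimator of \cite{B} is restricted to networks with $\|g\|_\infty\leq2K$. This condition is not a sum over neurons, and we now show that it can tie all neurons together. Let $q_0,q_1,\dots$ be all univariate polynomials with rational coefficients. Define a continuous activation $\tau$ by
$$\tau(2k+t):=q_k(t),\qquad t\in[0,1],\ k\in\mathbb N_0,$$
extended linearly between these intervals and as a constant to the left of $0$. For a finite set $\Theta\subset\R^{d+1}$ let $\cN_\tau(\Theta,P,K)$ be the set of $\tau$-networks $g$ on $[0,1]^d$ of width at most $P$, with $(w_j,v_j)\in\Theta$, arbitrary output weights, and $\|g\|_\infty\leq2K$. This is a compact set of functions.

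\begin{lemma}\label{lock}
Let $f_1,\dots,f_Z$ be polynomials with rational coefficients and $\|f_z\|_\infty\leq2K$, and let $0<\eta<1$. There are $\Theta$ and $P$ such that $\cN_\tau(\Theta,P,K)$ contains all $f_z$, and each of its elements is uniformly within $\eta$ of a multiple of some $f_z$ on $[0,1-\eta]^d$.
\end{lemma}
\begin{proof}
Let $D$ bound the degrees of the $f_z$. Take an integer $m>D$ and put $P_z=\binom{m+z+d-1}{d-1}$. The powers $(w\cdot x)^{m+z}$ with rational $w\in(0,1/d]^d$ span the homogeneous polynomials of degree $m+z$, since a polynomial in $w$ vanishing at all such points is zero. Choose a basis $(w_{z,j}\cdot x)^{m+z}$, $1\leq j\leq P_z$, among them. Each coordinate of $(w\cdot x)^{m+z}$ in this basis is a nonzero polynomial in $w$. So there is a rational $w_{z,0}\in(0,1/d]^d$ at which no coordinate vanishes. We obtain functions
$$k_{z,j}(x)=c_{z,j}(w_{z,j}\cdot x)^{m+z},\qquad0\leq j\leq P_z,\quad c_{z,j}\in\mathbb Q\setminus\{0\},$$
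whose only linear relation for a given $z$ is, up to a factor, $\sum_jk_{z,j}=0$.

Differentiation shows that the same directions span the homogeneous polynomials of every lower degree. Hence $f_z(x)=\sum_jh_{z,j}(w_{z,j}\cdot x)$ with rational univariate polynomials $h_{z,j}$ of degree at most $D$. For a rational $\lambda>0$ choose even integers $v_{z,j}$ with
$$\tau(v_{z,j}+w_{z,j}\cdot x)=k_{z,j}(x)+\lambda h_{z,j}(w_{z,j}\cdot x),\qquad x\in[0,1]^d.$$
Let $\Theta=\{(w_{z,j},v_{z,j})\}$ and $P=P_Z+1$. The neurons with index $z$, all taken with output weight $1/\lambda$, represent $f_z$ exactly.

Now let $g\in\cN_\tau(\Theta,P,K)$ have output weights $u_{z,j}$, repeated neurons being merged. For $x\in[0,1]^d$ the polynomial $t\mapsto g(tx)$ is bounded by $2K$ on $[0,1]$, and its exponents lie in $\{0,\dots,D\}\cup\{m+1,\dots,m+Z\}$. Applying $t\frac{d}{dt}-l$ for all these exponents $l$ but one leaves a nonzero integer multiple of the remaining term. By Markov's inequality for polynomials, each such operator increases the sup-norm by a factor of at most $3(m+Z)^2$. Thus, for every $z$,
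\begin{equation}\label{key}
\Big\|\sum_ju_{z,j}k_{z,j}\Big\|_\infty\leq\Gamma_m:=2K\big(3(m+Z)^2\big)^{D+Z}.
\end{equation}
By homogeneity, the part of $g$ of degree greater than $D$ is at most $Z\Gamma_m(1-\eta)^m$ in absolute value on $[0,1-\eta]^d$. Fix $m$ so large that this is at most $\eta/2$ and that $P<2(P_1+1)$.

Since the relation among the $k_{z,j}$ is unique, \eqref{key} gives $|u_{z,j}-u_{z,j'}|\leq\Gamma$ with $\Gamma$ independent of $\lambda$ and $g$. By the width bound, all indices $z$ except possibly one, say $z_0$, have some $u_{z,j}=0$. For them $\max_j|u_{z,j}|\leq\Gamma$. So the part of $g$ of degree at most $D$ differs from $\lambda u_{z_0,0}f_{z_0}$ by at most $\lambda\Gamma\sum_{z,j}\sup_{[0,1]}|h_{z,j}|$. This is at most $\eta/2$ for small $\lambda$.
\end{proof}

\begin{theorem}\label{univ}
Let $\mathcal F$ be a class of continuous functions on $[0,1]^d$, bounded by $K$, which is covered by $Z$ sup-norm balls of radius $\varepsilon$. For every $n\geq2$ there are $\Theta$ and $P$ such that the empirical risk minimizer $\hat f$ over $\cN_\tau(\Theta,P,K)$ satisfies
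$$\sup_{f_0\in\mathcal F}\E_{f_0}\|\hat f-f_0\|_2^2\leq C\Big(\varepsilon^2+\frac{\log Z+\log n}{n}\Big),$$
where $C=C(d,K)$.
\end{theorem}
\begin{proof}
By the Weierstrass theorem there are polynomials $f_1,\dots,f_Z$ with rational coefficients, bounded by $2K$, such that each $f_0\in\mathcal F$ is within $3\varepsilon$ of one of them. Apply Lemma \ref{lock} with $\eta=n^{-2}$. On $\Omega'=[0,1-\eta]^d$ the class $\cN_\tau(\Theta,P,K)$ is then covered by $CZn^2$ sup-norm balls of radius $2\eta$.

We use the oracle inequality of \cite{SH}, Lemma 4. If $f_0$ and a class of functions are bounded by $F\geq1$, and the class is covered by $Z'\geq3$ sup-norm balls of radius $t\leq1$, then the prediction risk of the empirical risk minimizer is at most an absolute constant times the sum of the squared approximation error, $F^2\log Z'/n$ and $Ft$. Condition on the event that all $X_i$ lie in $\Omega'$. They are then independent and uniform on $\Omega'$, and this inequality gives the required bound for the error on $\Omega'$. The complementary event and the set $\Omega\setminus\Omega'$ contribute at most $9K^2(n+1)d\eta\leq C/n$.
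\end{proof}

For $\mathcal R^\beta(K)$ we have $\log Z\leq C\varepsilon^{-1/\beta}$, so Theorem \ref{univ} gives the univariate minimax rate $n^{-2\beta/(2\beta+1)}$ with no logarithmic factor. The same activation gives the minimax rate on every H\"older ball, and the rates of \cite{SH} on the composition classes considered there. The construction is not a practical procedure: the set $\Theta$ depends on $\mathcal F$ and $n$, and the width and the weights are enormous. It shows that having one hidden layer does not by itself limit the rate, and that the separation in Theorems \ref{main} and \ref{lip} depends on how the networks are regularized. Note that Theorem \ref{univ} gives up both the amplitude bound and the additivity of the constraint. We leave open which rate is possible when only one of them is given up.

\end{document}
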